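# Strict Feasibility for Smooth Quasi-Monotone Compact Fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $K$ be a closed convex subset of a Hilbert space whose barrier cone has nonempty interior. For a pseudo-monotone compact field, strict feasibility of the variational inequality on $K$ is known to be equivalent to a nonempty bounded solution set. We determine the sets on which this equivalence survives for all $C^1$ compact fields that are only quasi-monotone. For unbounded $K$, it survives if and only if no normal cone of $K$ is a solid cone of a closed subspace of finite codimension. For the Minty solution set and $\dim K\ge2$, it survives if and only if $K$ is infinite dimensional. Both statements fail for Lipschitz compact fields. The proofs rest on a sharp bound for the failure of monotonicity of a quasi-monotone compact field $I-T$, valid when $T$ is a gradient or is weak-to-norm sequentially continuous.

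## 1. Introduction

Throughout, $H$ is a real Hilbert space and $K\subseteq H$ is a closed convex set with at least two points. A *compact field* is a mapping $F=I-T:H\to H$ in which $T$ is continuous and sends bounded sets to relatively compact sets. The solution set and the Minty solution set of the variational inequality $VIP(K,F)$ are

$$SOL(K,F)=\{x\in K:\langle F(x),y-x\rangle\ge0\text{ for all }y\in K\},$$

$$M(K,F)=\{x\in K:\langle F(y),y-x\rangle\ge0\text{ for all }y\in K\}.$$

The problem is *strictly feasible* if $F(K)$ meets $\operatorname{int}(-\operatorname{barr}(K))$, where $\operatorname{barr}(K)$ is the barrier cone.

The link between strict feasibility and bounded solution sets was studied by Karamardian [1] and McLinden [2]. The equivalence for pseudo-monotone mappings on cones in $\mathbb R^n$ is Theorem 2.4.4 of [3]. In reflexive spaces it was obtained for stably pseudo-monotone mappings in [4], and for Minty solutions of stably properly quasi-monotone mappings in [5]. These stability assumptions constrain a whole family of translates of $F$. Liu [6] removed them for pseudo-monotone compact fields, using the Leray–Schauder degree.

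In [6], the form $I-T$ serves to carry a finite dimensional argument over to $H$. We ask whether this form can make the theorem *stronger* than its finite dimensional model: **on which sets $K$ does the equivalence hold for quasi-monotone compact fields?**

Call $x\in K$ a *corner* if the normal cone $N_K(x)$ lies in a closed subspace of finite codimension and has nonempty interior there. Every point of a finite dimensional set is a corner, and so is the vertex of a cone with solid dual. If $\dim H=\infty$, a solid paraboloid has no corner, and neither does the sum of a closed convex set and a closed ball. We prove the following for $C^1$ compact fields.

1. Quasi-monotonicity on $K$ always implies pseudo-monotonicity if and only if $K$ has no corner (Theorem 3.2).
2. Let $K$ be unbounded and $\operatorname{int}(\operatorname{barr}(K))\neq\emptyset$. The equivalence of [6] holds for all quasi-monotone fields if and only if $K$ has no corner (Theorem 3.3).
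3. Let $\dim K\ge2$ and $\operatorname{int}(\operatorname{barr}(K))\neq\emptyset$. The equivalence with $M(K,F)$ in place of $SOL(K,F)$ holds for all quasi-monotone fields if and only if $\dim K=\infty$ (Theorem 3.4).

These results assume no weak continuity, no stability under translation, and no interior point of $K$.

Our tool is the inequality of Theorem 3.1, whose constant is optimal at every point of every $K$. Its one dimensional mechanism comes from the convexity index of Debreu and Koopmans [7] and the monotonicity index of Crouzeix and Hassouni [8]. Those works concern separable functions and operators on product sets. Here nothing is assumed to split, and a weakly null sequence supplies the second factor. The closest results to Theorem 3.2 that we know concern open subsets of $\mathbb R^n$: the criteria of [9], [10] for affine and differentiable generalized monotone mappings.

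## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and put

$$\operatorname{barr}(K)=\{p:\sup_{z\in K}\langle p,z\rangle<\infty\},\qquad K_\infty=\{d:K+d\subseteq K\},$$

$$A^-=\{p:\langle p,a\rangle\le0\text{ for all }a\in A\}.$$

The tangent cone at $x\in K$ is $K_x=\operatorname{cl}(\mathbb R_+(K-x))$. Thus $N_K(x)=K_x^-=\operatorname{barr}(K_x)\subseteq\operatorname{barr}(K)$.

A mapping $F$ is *pseudo-monotone* on $K$ if, for $x,y\in K$,

$$\langle F(x),y-x\rangle\ge0\ \Rightarrow\ \langle F(y),y-x\rangle\ge0.$$

It is *quasi-monotone* if this conclusion is required only when $\langle F(x),y-x\rangle>0$. Gradients of differentiable quasi-convex functions are quasi-monotone. Multiplication by a nonnegative scalar function preserves quasi-monotonicity. For continuous pseudo-monotone $F$, Minty's lemma gives $SOL(K,F)=M(K,F)$.

**Proposition 2.1.** (see [4], Theorem 3.2, and [6], Theorem 3.1) *Let $\operatorname{int}(\operatorname{barr}(K))\ne\emptyset$, and let $F$ be a compact field that is pseudo-monotone on $K$. The following are equivalent: $SOL(K,F)$ is nonempty and bounded; $K_\infty\cap F(K)^-=\{0\}$; $VIP(K,F)$ is strictly feasible.*

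A support function is locally bounded on the interior of its domain. Hence each $q\in\operatorname{int}(-\operatorname{barr}(K))$ admits $\varepsilon>0$ and $\beta$ such that

$$\langle q,z\rangle\ge\varepsilon\|z\|-\beta\quad(z\in K),\qquad \langle q,d\rangle\ge\varepsilon\|d\|\quad(d\in K_\infty).\tag{1}$$

If such a $q$ exists and $K$ is unbounded, then $K_\infty\ne\{0\}$. To see this, take a weak cluster point of $z_n/\|z_n\|$ with $z_n\in K$ and $\|z_n\|\to\infty$.

We call a set $C$ *narrow* if there are a finite rank orthogonal projection $P$ and $c>0$ with

$$\|z\|\le c(1+\|Pz\|)\quad\text{for all }z\in C.\tag{2}$$

The next lemma is a variant of the characterization of well-positioned sets in [11].

**Lemma 2.1.** *Let $C$ be nonempty, closed and convex. Put $L=C_\infty\cap(-C_\infty)$, and let $Q$ be the orthogonal projection onto $L^\perp$. The following are equivalent.*

*(i) $C$ is narrow.*

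*(ii) $\dim L<\infty$, and $\|Qz\|\le\langle p,z\rangle+\beta$ on $C$ for some $p\in L^\perp$ and $\beta\in\mathbb R$.*

*(iii) $\dim L<\infty$, and $\operatorname{barr}(C)$ has nonempty interior in $L^\perp$.*

*If $C$ is a cone, one may take $\beta=0$.*

*Proof.* The inequality in (ii) says that the support function of $C$ is bounded above on the unit ball of $L^\perp$ centred at $-p$. Local boundedness and homogeneity give (ii)$\Leftrightarrow$(iii). For (ii)$\Rightarrow$(i), project onto $L+\mathbb Rp$.

Assume (2). Then $\|d\|\le c\|Pd\|$ on $C_\infty$, so $\dim L<\infty$. Put $C'=Q(C)=C\cap L^\perp$ and $D=P(C'_\infty)$. The finite dimensional cone $D$ is closed, by the last inequality and weak compactness. It is also pointed. Indeed, if $d,d'\in C'_\infty$ and $P(d+d')=0$, then $d+d'=0$, so $d\in L\cap L^\perp=\{0\}$.

Choose $p_0\in P(H)$ that is positive on $D\setminus\{0\}$. We claim that $\langle p_0,z\rangle\ge\varepsilon\|z\|-\beta_0$ on $C'$ for some $\varepsilon>0$ and $\beta_0$. Otherwise there are $z_n\in C'$ with $\langle p_0,z_n\rangle<\|z_n\|/n-n$. Then $\|z_n\|\to\infty$. A weak cluster point $d\in C'_\infty$ of $z_n/\|z_n\|$ satisfies $\|Pd\|\ge1/c$ and $\langle p_0,Pd\rangle\le0$, a contradiction. Thus (ii) holds with $p=Qp_0/\varepsilon$. The last assertion follows by scaling. ∎

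Consequently, $x$ is a corner exactly when $K_x$ is narrow. Also, $\operatorname{int}(\operatorname{barr}(K))\ne\emptyset$ exactly when $K$ is narrow and contains no line.

Define the *essential radius* of $K$ at $x\in K$ by

$$\rho(x)=\sup\{r\ge0:\text{ there are }z_n\rightharpoonup0\text{ with }\|z_n\|=r,\ x+z_n\in K\}.$$

**Lemma 2.2.** *If $\rho(x)<r<\infty$, there are a finite rank orthogonal projection $P$ and $\delta>0$ such that*

$$z\in K,\quad\|P(z-x)\|\le\delta\quad\Rightarrow\quad\|z-x\|<r.\tag{3}$$

*If $K$ is narrow, $\rho$ is finite everywhere on $K$. Otherwise $\rho\equiv\infty$.*

*Proof.* Suppose that (3) fails for all $P$ and $\delta$. Using convexity, choose inductively $z_n\in K-x$ of norm $r$ whose projection onto $\operatorname{span}\{z_1,\dots,z_{n-1}\}$ has norm at most $1/n$. Then $z_n\rightharpoonup0$, contrary to $\rho(x)<r$.

By convexity, (3) implies $\|z-x\|\le r(1+\|P(z-x)\|/\delta)$ on $K$. So $K$ is narrow if $\rho$ is finite at one point. Conversely, (2) gives $\rho(x)\le\|x\|+c(1+\|Px\|)$. ∎

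Finally, we call a compact field $I-T$ *regular* if

$$W(x,y)=\int_0^1\langle T(x+t(y-x)),y-x\rangle\,dt$$

is weakly sequentially continuous on $H\times H$. By dominated convergence, this holds when $T$ is weak-to-norm sequentially continuous, in particular when $T$ is linear and compact. It also holds whenever the compact mapping $T$ is a gradient $\nabla g$. In that case $W(x,y)=g(y)-g(x)$. Moreover $W(x,x_n)\to0$ if $x_n\rightharpoonup x$, because $\langle\cdot,x_n-x\rangle\to0$ uniformly on compact sets.

## 3. Main Results

**Theorem 3.1.** *Let $x,y\in K$ be distinct, and put $v=y-x$.*

*(a) If $F$ is a regular compact field, quasi-monotone on $K$, and $\rho(x)>0$, then*

$$\liminf_{t\downarrow0}\frac{\langle F(x+tv)-F(x),v\rangle}{t}\ \ge\ -\frac{\langle F(x),v\rangle^2}{\rho(x)^2}.\tag{4}$$

*The right side is zero when $\rho(x)=\infty$.*

*(b) If $\rho(x)<r_1<\infty$, then (4) with $r_1$ in place of $\rho(x)$ fails for some regular $C^\infty$ compact field that is pseudo-monotone on $K$.*

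*Proof.* (a) Put $\varphi(t)=\langle F(x+tv),v\rangle$ and fix $0<r<\rho(x)$. There are $r'>r$ and unit vectors $e_n\rightharpoonup0$ with $x+r'e_n\in K$. Hence $x+tv+ae_n\in K$ whenever $t,a\ge0$ and $t+a/r'\le1$.

Put $s_0=-\varphi(0)/r$. There is $\tau>0$ such that

$$\gamma_n(t)=x+tv+(r+st)e_n\in K$$

for all $n$, all $t\in[0,\tau]$ and all $s\in[s_0,s_0+1]$. Fix such an $s>s_0$ and define

$$\Psi_n(t)=\int_0^t\langle F(\gamma_n(u)),\gamma_n'(u)\rangle\,du=\frac{\|\gamma_n(t)\|^2-\|\gamma_n(0)\|^2}{2}-W(\gamma_n(0),\gamma_n(t)).$$

By quasi-monotonicity, $\Psi_n'$ never takes a negative value after a positive one. Thus $\Psi_n$ is quasi-convex on $[0,\tau]$. By regularity, $\Psi_n$ converges pointwise to

$$\Psi(t)=\int_0^t\varphi(u)\,du+\frac{(r+st)^2-r^2}{2},$$

which is therefore quasi-convex. Since $\Psi'(0)=(s-s_0)r>0$, we obtain

$$\Psi'(t)=\varphi(t)+s(r+st)\ge0\quad\text{on }[0,\tau].$$

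Letting $s\downarrow s_0$ gives $\varphi(t)-\varphi(0)\ge-t\varphi(0)^2/r^2$. Divide by $t$, let $t\downarrow0$, and then let $r\uparrow\rho(x)$.

(b) Translate so that $x=0$. Both sides of (4) are homogeneous of degree two in $v$, so we may normalize $\|v\|=1$. Fix $r\in(\rho(0),r_1)$. Take $P,\delta$ as in (3), and enlarge $P$ so that $Pv=v$. Let $\chi:P(H)\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in the ball of radius $\delta$. For $m>r$ and $\eta>0$, put $c=m^2/r^2-1$ and

$$F=\nabla f,\qquad f(z)=\tfrac12\|z\|^2+m\langle z,v\rangle+c\eta^2\cos(\langle z,v\rangle/\eta)\,\chi(Pz).$$

This is a regular $C^\infty$ compact field. As $\eta\to0$ with $m$ fixed, we have, uniformly in $z$ and in unit vectors $w$,

$$F(z)=z+mv+O(\eta),\qquad \langle F'(z)w,w\rangle\ge1-c\langle v,w\rangle^2-O(\eta).$$

Let $z\in K$, and let $w$ be a unit vector orthogonal to $F(z)$. If $\|Pz\|>\delta$, then $F'(z)=I$. Otherwise $\|z\|<r$, so $m|\langle v,w\rangle|\le r+O(\eta)$ and

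$$\langle F'(z)w,w\rangle\ge r^2/m^2-O(\eta).$$

For small $\eta$, therefore, $\langle F'(z)w,w\rangle>0$ in both cases. On any segment of $K$, the component of $F$ along the segment thus has positive derivative at each of its zeros. Hence $F$ is pseudo-monotone on $K$.

Finally, $\langle F(0),v\rangle=m$ and $\langle F'(0)v,v\rangle=2-m^2/r^2$. The latter is less than $-m^2/r_1^2$ when $m$ is large. ∎

**Corollary 3.1.** *(a) Every regular compact field that is quasi-monotone on $K$ is monotone on $K$ if and only if $K$ is not narrow.*

*(b) Let $\nabla f$ be a compact field, with $f$ quasi-convex on $K$. If $\rho\ge r>0$ on a convex set $C\subseteq K$, then $\exp(f/r^2)$ is convex on $C$.*

*Proof.* A continuous function with nonnegative lower right Dini derivative is nondecreasing. If $K$ is not narrow, Lemma 2.2 and (4) show that this applies to $\varphi(t)=\langle F(x+tv),v\rangle$ on every segment of $K$. If $K$ is narrow, the fields of Theorem 3.1(b) are not monotone on $K$. For (b), apply the same criterion to $\exp(f(x+tv)/r^2)\varphi(t)$ on segments of $C$. ∎

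From now on, $F$ need not be regular. We apply Corollary 3.1 to its derivative on a tangent cone.

**Theorem 3.2.** *Let $F$ be a $C^1$ compact field, quasi-monotone on $K$. Then $F$ is pseudo-monotone on every convex subset of $K$ that contains no corner of $K$.*

*Conversely, if $K$ has a corner, some polynomial compact field of degree at most two is quasi-monotone but not pseudo-monotone on $K$.*

*Proof.* Suppose that $x,y\in K$ satisfy $\langle F(x),y-x\rangle\ge0>\langle F(y),y-x\rangle$. Replace $x$ by the last point of $[x,y]$ at which $F$ is orthogonal to the segment. With $v=y-x$, $x_t=x+tv$ and $\varphi(t)=\langle F(x_t),v\rangle$, we then have

$$\varphi(0)=0,\qquad\varphi<0\text{ on }(0,1].$$

We show that $x$ is a corner.

*Step 1: $F(x)\in N_K(x)$.* This observation goes back to [12]. There is a relative neighbourhood $U$ of $y$ in $K$ on which $\langle F(w),w-x\rangle<0$. Quasi-monotonicity gives

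$$\langle F(x+t(w-x)),w-x\rangle\le0\qquad(w\in U,\ 0\le t<1).\tag{5}$$

Taking $t=0$, we see that the affine function $w\mapsto\langle F(x),w-x\rangle$ has a local maximum on $K$ at $y$, with value $0$. It is therefore nonpositive on $K$.

*Step 2: $F(x)$ is orthogonal to $K-x$.* Otherwise there is $u\in K-x$ with $\langle F(x),u\rangle<0$. Choose $\tau\in(0,1)$ and $c>0$ such that $\psi(t)=\langle F(x_t),u\rangle\le-c$ on $[0,\tau]$.

Fix $t\in(0,\tau]$. Put $a=\varphi(t)/\psi(t)>0$ and $w_b=bu-v$ for $0\le b\le a$. For all small $h>0$, uniformly in $b$,

$$x_t+hw_b=x+(t-h)v+hbu\in K.$$

If $b<a$, then $\langle F(x_t),w_b\rangle=(b-a)\psi(t)>0$, so $\langle F(x_t+hw_b),w_b\rangle\ge0$. Let $b\uparrow a$. Since $\langle F(x_t),w_a\rangle=0$, dividing by $h$ and letting $h\downarrow0$ gives

$$\langle F'(x_t)(au-v),au-v\rangle\ge0.$$

Both $a$ and $\|F'(x_t)\|$ are bounded for $t\in(0,\tau]$. Expanding, we obtain a constant $C>0$, independent of $t$, with

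$$\varphi'(t)\ge-Ca\ge(C/c)\varphi(t).$$

Thus $e^{-Ct/c}\varphi(t)$ is nondecreasing on $[0,\tau]$. This contradicts $\varphi(0)=0>\varphi(\tau)$.

*Step 3: $K_x$ is narrow.* The Fréchet derivative of a compact mapping is compact, so $A=F'(x)$ is a regular compact field. By Step 2, for $u,u'\in\mathbb R_+(K-x)$,

$$\langle F(x+tu),u'-u\rangle=t\langle Au,u'-u\rangle+o(t),$$

and likewise at $x+tu'$. Both points lie in $K$ for small $t>0$. Hence $A$ is quasi-monotone on $\mathbb R_+(K-x)$, and by continuity on $K_x$. Similarly, (5) gives

$$\langle A(w-x),w-x\rangle\le0\qquad(w\in U).\tag{6}$$

Suppose that $K_x$ is not narrow. By Corollary 3.1, $A$ is monotone on $K_x$. Let $Y$ be the closed span of $K-x$, and let $B$ be the compression of $(A+A^*)/2$ to $Y$. Since $K_x-K_x$ is dense in $Y$, the operator $B$ is positive semidefinite. By (6), $U-x\subseteq\ker B$.

The span of $U-x$ contains $y-x$ and $K-y$, so it is dense in $Y$. Therefore $B=0$. But $B$ is the identity of $Y$ minus a compact operator, so $\dim Y<\infty$. Then $K_x\subseteq Y$ is narrow, a contradiction.

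*The converse.* Translate a corner to $0$. Lemma 2.1, applied to the tangent cone $K_0$, gives a finite dimensional subspace $L$, the projection $Q$ onto $L^\perp$, and $p\in L^\perp$ with

$$\|Qz\|\le\langle p,z\rangle\qquad(z\in K).\tag{7}$$

If $K\subseteq L$, choose $d\in K\setminus\{0\}$ and put

$$F_*(z)=Qz-\|z-Qz\|^2d.\tag{8}$$

On $K$ this compact field equals $-\|z\|^2d$, so it is quasi-monotone there. It is not pseudo-monotone, since $F_*(0)=0$ and $\langle F_*(d),d\rangle<0$.

If $K\not\subseteq L$, we use a Lorentz form, the classical source of quasi-convex quadratics (see [13]):

$$\omega(z)=2\langle p,z\rangle^2-\|Qz\|^2,\qquad F_0(z)=-\tfrac12\nabla\omega(z)=Qz-2\langle p,z\rangle p.\tag{9}$$

The function $(a,w)\mapsto\sqrt{a^2-\|w\|^2}$ is concave on $\{\|w\|\le a\}$. By (7), $\sqrt\omega$ is concave on $K$ and positive on $K\setminus L$. Thus the compact field $F_0$ is quasi-monotone on $K$. However, $F_0(0)=0$ and $\langle F_0(y),y\rangle=-\omega(y)<0$ for $y\in K\setminus L$. ∎

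**Theorem 3.3.** *Let $K$ be unbounded and $\operatorname{int}(\operatorname{barr}(K))\neq\emptyset$. The equivalence*

$$SOL(K,F)\text{ is nonempty and bounded}\iff VIP(K,F)\text{ is strictly feasible}\tag{10}$$

*holds for every $C^1$ compact field $F$ that is quasi-monotone on $K$ if and only if $K$ has no corner.*

*Proof.* *The if part.* Combine Theorem 3.2 with Proposition 2.1.

*The only if part.* Let $0$ be a corner, and keep the notation of (7)–(9). Choose $d\in K_\infty\setminus\{0\}$, and note that $\mathbb R_+d\subseteq K$. Every solution $z$ satisfies $\langle F(z),d\rangle\ge0$. By (1), strict feasibility requires $\langle F(z),d\rangle>0$ for some $z\in K$.

*Case 1: $K\subseteq L$.* Use this $d$ in (8). Then $\langle F_*(z),d\rangle=-\|z\|^2\|d\|^2$ on $K$. So $SOL(K,F_*)=\{0\}$, and the problem is not strictly feasible.

*Case 2: $K\not\subseteq L$ and $K\cap L$ is bounded.* Here $d\notin L$, so $\langle p,d\rangle>0$. By (7),

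$$\langle F_0(z),d\rangle\le-\langle p,z\rangle\langle p,d\rangle\le0\qquad(z\in K),$$

and the last inequality is strict for $z\notin L$. Since $F_0$ vanishes on $L$, the set $SOL(K,F_0)=K\cap L$ is nonempty and bounded. Again the problem is not strictly feasible.

*Case 3: $K\not\subseteq L$ and $K\cap L$ is unbounded.* Choose $q\in\operatorname{int}(-\operatorname{barr}(K))$ and define the compact field

$$F_1(z)=F_0(z)+\omega(z)q=-\tfrac12e^{2\langle q,z\rangle}\,\nabla\big(\omega(z)e^{-2\langle q,z\rangle}\big).$$

The sets $\{z\in K:\sqrt{\omega(z)}\ge\lambda e^{\langle q,z\rangle}\}$ are convex for $\lambda\ge0$. Hence $F_1$ is quasi-monotone on $K$. It vanishes on $L$, so $SOL(K,F_1)$ is unbounded.

The function $\omega(z)e^{-\langle q,z\rangle}$ is weakly upper semicontinuous on $K$ and positive somewhere. By (1), it tends to $0$ as $\|z\|\to\infty$ in $K$. It therefore has a maximizer $\hat z\in K$ with $\omega(\hat z)>0$. The optimality condition is

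$$2F_0(\hat z)+\omega(\hat z)q\in-N_K(\hat z)\subseteq-\operatorname{barr}(K).$$

Consequently

$$F_1(\hat z)\in\tfrac12\omega(\hat z)q-\operatorname{barr}(K)\subseteq\operatorname{int}(-\operatorname{barr}(K)).$$

The problem is strictly feasible, and (10) fails. ∎

For Minty solutions, corners cause no difficulty as long as $K$ is infinite dimensional. In particular, the next theorem covers complementarity problems on infinite dimensional cones with solid dual.

**Theorem 3.4.** *Let $\dim K\ge2$ and $\operatorname{int}(\operatorname{barr}(K))\ne\emptyset$. The equivalence*

$$M(K,F)\text{ is nonempty and bounded}\iff VIP(K,F)\text{ is strictly feasible}\tag{11}$$

*holds for every $C^1$ compact field $F$ that is quasi-monotone on $K$ if and only if $\dim K=\infty$.*

*Proof.* *The if part.* Choose a bounded affinely independent sequence $(y_k)_{k\ge1}$ in $K$, and put $\bar y=\sum_k2^{-k}y_k$. Then $\bar y\pm2^{-k}(y_k-\bar y)\in K$ for every $k$. Thus $K_{\bar y}$ contains an infinite dimensional subspace and is not narrow.

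For $0<s<1$, let $K(s)=(1-s)K+s\bar y$. These closed convex subsets of $K$ have the same barrier and recession cones as $K$. They increase as $s\downarrow0$, and their union is dense in $K$. If $x\in K(s)$, then $x+s(K-\bar y)\subseteq K$, so $K_x\supseteq K_{\bar y}$. Hence $K(s)$ contains no corner of $K$. By Theorem 3.2, $F$ is pseudo-monotone on every $K(s)$.

Suppose that $M(K,F)$ is nonempty and bounded. This set is invariant under adding elements of the cone $K_\infty\cap F(K)^-$, so that cone is $\{0\}$.

We claim that $K_\infty\cap F(K(s))^-=\{0\}$ for some $s$. Otherwise choose unit vectors $d_n\in K_\infty\cap F(K(1/n))^-$. A weak cluster point $d$ is nonzero by (1). It lies in $K_\infty$ and in every $F(K(s))^-$, hence in $F(K)^-$ by continuity of $F$. This contradiction proves the claim. Proposition 2.1, applied on $K(s)$, now gives strict feasibility.

Conversely, suppose that the problem is strictly feasible. By continuity, there are $s_0$ and $\hat z\in K(s_0)$ with $F(\hat z)\in\operatorname{int}(-\operatorname{barr}(K))$. For $s\le s_0$, Proposition 2.1 gives $x_s\in M(K(s),F)$. These points, and all points of $M(K,F)$, belong to

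$$\{z\in K:\langle F(\hat z),z-\hat z\rangle\le0\},$$

which is bounded by (1). Let $x$ be a weak cluster point of $(x_{1/n})$. Then $\langle F(y),y-x\rangle\ge0$ for all $y\in\bigcup_sK(s)$, and by continuity for all $y\in K$. So $M(K,F)$ is nonempty and bounded.

*The only if part.* We smooth a three point configuration of the kind that separates quasi-monotonicity from proper quasi-monotonicity (see [14]).

Let $a_0,a_1,a_2$ be unit vectors in $\mathbb R^2$ at successive angles $2\pi/3$, with indices modulo $3$. Let $J$ be the rotation by $\pi/2$, and put $c_k=Ja_k-a_k/2$. Rotate the configuration so that $c_0$ is a positive multiple of $(1,0)$. Then

$$\sum_kc_k=0,\qquad\langle c_k,a_k\rangle=-\tfrac12,\qquad\langle c_k,a_{k\pm1}-a_k\rangle=\tfrac34\pm\tfrac{\sqrt3}2.$$

For $\xi$ near $a_k$ and $\xi'$ near $a_{k+1}$, both $\langle c_k,\xi'-\xi\rangle$ and $\langle c_{k+1},\xi'-\xi\rangle$ are positive. Take smooth functions $\lambda_k\ge0$ with $\lambda_k(a_k)=1$, supported in sufficiently small discs around the $a_k$. Then $G=\sum_k\lambda_kc_k$ is quasi-monotone on $\mathbb R^2$.

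Now let $0\in K$ and $Y=\operatorname{span}K$, with $2\le\dim Y<\infty$. Let $P_Y$ be the orthogonal projection onto $Y$. Choose $q\in\operatorname{int}(-\operatorname{barr}(K))$ and $q'\in H$ with $P_Yq$ and $P_Yq'$ linearly independent, and put $Bz=(\langle q,z\rangle,\langle q',z\rangle)$.

The set $B(K)$ has nonempty interior in $\mathbb R^2$. So there is a map $\xi(z)=NBz+b$, with $N>0$, such that $\xi(K)$ contains $a_0,a_1,a_2$. The smooth compact field

$$F(z)=z-P_Yz+B^*G(\xi(z))$$

is quasi-monotone on $K$. At a point of $K$ where $\xi(z)=a_0$, its value is a positive multiple of $q$. Thus the problem is strictly feasible.

If $x\in M(K,F)$, then $\langle c_k,a_k-\xi(x)\rangle\ge0$ for each $k$. Adding these inequalities gives $-3/2\ge0$. Hence $M(K,F)=\emptyset$, and (11) fails. ∎

**Example 3.1.** In Theorems 3.3 and 3.4, the $C^1$ assumption cannot be replaced by Lipschitz continuity.

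(a) Let $K$ be any unbounded closed convex set with $0\in K$ and $\operatorname{int}(\operatorname{barr}(K))\ne\emptyset$. For a unit vector $d\in K_\infty$, put

$$F(z)=z-2\|z\|d.$$

This Lipschitz compact field is $\|z\|$ times a subgradient of the convex function $\|z\|-2\langle d,z\rangle$, so it is quasi-monotone. Since $\langle F(z),d\rangle\le-\|z\|$, we have $SOL(K,F)=\{0\}$, and the problem is not strictly feasible.

(b) In $H=\mathbb R\times\ell^2$, let

$$K=\{(t,y):\|y\|\le t\},\qquad F(t,y)=(\|y\|,y).$$

This Lipschitz compact field is $\|y\|$ times a subgradient of $t+\|y\|$, so it is quasi-monotone. Its values lie on the boundary of $-\operatorname{barr}(K)=K$, so the problem is not strictly feasible.

Clearly $0\in M(K,F)$. If $(t,y)\in M(K,F)$, test the Minty inequality at $(\varepsilon,\varepsilon u)$ with $\|u\|=1$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives $t+\langle u,y\rangle\le0$ for every unit vector $u$. Hence $M(K,F)=\{0\}$.
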